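\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Improved Graph Clustering: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph clustering asks for groups of nodes that are well connected inside and poorly connected to each other. Chen, Sanghavi and Xu showed that a convex relaxation of maximum likelihood finds such groups exactly under a generalized stochastic blockmodel. Their proof, like the shorter ones found later for related programs, imports its hardest step: a bound of the right order on the spectral norm of a sparse random matrix.

We give a short proof of their full theorem that includes this step. Its only probabilistic tool is Markov's inequality. The spectral bound is reduced to one observation about walks in a tree: a step that crosses an edge for the last time points toward the place where the walk ends. The proof needs no monotonicity lemma, approximate dual certificate or concentration theorem, and its constants are explicit.
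\end{abstract}

\section{Introduction}

This paper concerns the following task: given a random graph with planted clusters, show that a convex program returns the clusters without a single error. Chen, Sanghavi and Xu~\cite{CSX} did so for $n$ nodes, clusters of size at least $K$, and edge probabilities at least $p$ inside clusters and at most $q$ elsewhere. Apart from a logarithmic term, their condition is
\[
p-q=\Omega\left(\frac{\sigma\sqrt n}{K}\right),\qquad \sigma:=\sqrt{p(1-q)}.
\]
Three features of the theorem stand in the way of a short proof:
\begin{itemize}
\item {\bf Sparsity:} the program tolerates noise of spectral norm $O(\sigma\sqrt n)$, and $\sigma$ may be very small. A net argument with Hoeffding's inequality gives only $O(\sqrt n)$, and the matrix Bernstein inequality only $O(\sigma\sqrt{n\log n})$.
\item {\bf Heterogeneity:} $p$ and $q$ are one-sided bounds, so an edge can have variance far above $\sigma^2$. Some nodes may lie in no cluster.
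\item {\bf Exactness:} the true clustering has to be the unique optimum, with no rounding.
\end{itemize}

\subsection{Our Contributions}

We prove the main theorem of~\cite{CSX}, for the same program and model, from first principles. Beyond basic linear algebra, we use only Markov's inequality and the duality between the nuclear and spectral norms.

The main simplification concerns sparsity. The spectral norm is controlled by counting closed walks. The classical difficulty in this count is to say where a walk goes when it reuses an edge, since several edges may be available. We settle every such choice by a single rule with a three-sentence proof (Section~\ref{sec:moments}). The random matrix theory behind the theorem thereby shrinks to a few paragraphs. A cruder count with the same exponent replaces Bernstein's inequality.

Heterogeneity and exactness are handled together. We bound the objective by a linear function that agrees with it at the true clustering, and read off the signs of the coefficients. This takes the place of the monotone lemma, the approximate optimality condition and the four-part certificate of~\cite{CSX}.

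Sections~\ref{sec:algo} and~\ref{sec:model} recall the program and the model. The theorem is stated in Section~\ref{sec:perf}, and Section~\ref{sec:proof} contains its entire proof.

\subsection{Related Work}

We discuss only work that bears on the proof; see~\cite{LCX} for a survey. Table~\ref{tab:comparison} lists what the closest proofs rely on.

\begin{table*}
\caption{Ingredients of the Proofs}
\label{tab:comparison}
\centering
\begin{tabular}{rlll}
\hline
Paper & Optimality & Spectral norm of the noise & Cluster averages of the noise\\
\hline
Chen et al.~\cite{CSX} & monotone lemma, four-part certificate & imported, for three matrices & Bernstein, for three matrices\\
Chen and Xu~\cite{CX} & projected noise (uniform model) & imported & Bernstein\\
This paper & projected noise (general model) & proved by a direct count & proved by a direct count\\
\hline
\end{tabular}
\end{table*}

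\subsubsection{Convex methods for block models}

The shortest earlier analysis known to us is that of Chen and Xu~\cite{CX}. They treat a constrained variant of the program, with equal cluster sizes and uniform edge probabilities, and obtain a sharper condition in that setting. Related analyses of weighted and heterogeneous models appear in~\cite{CLX,LimCX,JHDF}. The idea of building a subgradient by projecting the noise away from the cluster indicators is taken from this line of work, and our Step~3 is a compact form of it. The coupling in our Step~1 is the one behind the reduction to uniform probabilities in~\cite{CSX}; monotonicity arguments of this kind appear earlier in~\cite{FK01}.

\subsubsection{Norms of sparse random matrices}

The spectral bound that we prove is not new, and~\cite{CSX} takes it from~\cite{AM}. There are three standard routes to it. The Kahn--Szemer\'edi method~\cite{FO} uses a net, a split into light and heavy pairs, and a discrepancy estimate. Bandeira and van Handel~\cite{BvH} compare moments with those of a Gaussian matrix, apply Slepian's lemma and Gaussian concentration, and then pass to non-Gaussian entries. Both routes reach sparser matrices than we need.

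We follow the third route, the walk count of F\"uredi and Koml\'os~\cite{FKo}, to whom the division of steps into three types is due. Vu~\cite{Vu} extended their count to the range needed here by a refined code that singles out the ambiguous return steps and stores extra data for them. Our rule makes it unnecessary to identify or count such steps. It is related to a device for non-backtracking walks, where a stretch inside a tree is determined by its endpoints (see, e.g., \cite{Bor}). We have not seen it used in the present form, for walks that may backtrack.

\section{Algorithm}\label{sec:algo}

Let $A=(a_{ij})$ be the adjacency matrix of the graph, with the convention $a_{ii}=1$. For a parameter $t\in(0,1)$, the algorithm of~\cite{CSX} maximizes
\begin{equation}\label{eq:prog}
\sqrt{\frac{1-t}{t}}\sum_{a_{ij}=1}y_{ij}
-\sqrt{\frac{t}{1-t}}\sum_{a_{ij}=0}y_{ij}
-48\sqrt n\,\|Y\|_*
\end{equation}
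over $Y\in[0,1]^{n\times n}$. Here $\|\cdot\|_*$ is the nuclear norm. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\langle X,Y\rangle$ for $\sum_{i,j}x_{ij}y_{ij}$, and $J$ for the all-one matrix. Logarithms are natural.

Multiplying~\eqref{eq:prog} by $\sqrt{t(1-t)}$ gives the equivalent objective
\[
f(Y):=\langle A-tJ,Y\rangle-\lambda\|Y\|_*,
\quad \lambda:=48\sqrt{nt(1-t)}.
\]

\section{The Generalized Stochastic Blockmodel}\label{sec:model}

Fix one or more disjoint subsets of the $n$ nodes, called clusters, each of size at least $K$. Nodes outside all clusters are \emph{unaffiliated}. Set $y^*_{ij}=1$ if some cluster contains both $i$ and $j$, and $y^*_{ij}=0$ otherwise. In particular, $y^*_{ii}=0$ when $i$ is unaffiliated.

\begin{defn}[GSBM~\cite{CSX}]
Let $0\le q<p\le1$. The entries $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables. Their means satisfy $\pi_{ij}\ge p$ if $y^*_{ij}=1$, and $\pi_{ij}\le q$ if $y^*_{ij}=0$. In the \emph{semi-random} GSBM, an adversary may afterwards add edges where $y^*_{ij}=1$ and delete edges where $y^*_{ij}=0$, for $i\ne j$.
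\end{defn}

\section{Main Result: Performance Guarantee}\label{sec:perf}

\begin{thm}\label{thm:main}
Let $A$ be drawn from the GSBM or the semi-random GSBM. Assume that
\begin{equation}\label{eq:t}
\tfrac14p+\tfrac34q\le t\le\tfrac34p+\tfrac14q
\end{equation}
and
\begin{equation}\label{eq:cond}
\frac{p-q}{\sqrt{p(1-q)}}\ge
250\max\left\{\frac{\sqrt n}{K},\frac{\log^2n}{\sqrt K}\right\}.
\end{equation}
Then, with probability at least $1-2n^{-8}$, the matrix $Y^*$ is the only maximizer of~\eqref{eq:prog} over $[0,1]^{n\times n}$.
\end{thm}

This is Theorem~1 of~\cite{CSX} together with its semi-random extension. The statement there has an unspecified absolute constant in place of $250$, and failure probability $4n^{-8}$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We split the graph into signal and noise, bound the noise, and deduce optimality. We begin with the sizes of the parameters. Recall that $\sigma^2=p(1-q)$, and let $m:=2\lceil5\log n\rceil$.

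Since $p-q\le\sigma^2$, the left side of~\eqref{eq:cond} is at most $\sigma\le1$. Hence $\sigma\sqrt K\ge250\log^2n$ and $n\ge K\ge250\sqrt n$. The latter gives $\log n>11$, so $m\le11\log n$, and therefore
\begin{equation}\label{eq:m}
m\le\log^2n,\qquad 1\le m^2\le\sigma\sqrt K\le\sigma\sqrt n.
\end{equation}
By~\eqref{eq:t}, $t=\alpha p+(1-\alpha)q$ with $\frac14\le\alpha\le\frac34$. Then $\alpha p\le t\le p$ and $(1-\alpha)(1-q)\le1-t\le1-q$. Thus $\frac3{16}\sigma^2\le t(1-t)\le\sigma^2$, and
\begin{equation}\label{eq:lambda}
20\,\sigma\sqrt n\le\lambda\le48\,\sigma\sqrt n.
\end{equation}

\subsection{Step 1: Separating Signal and Noise}

Generate the random graph from independent uniform variables $u_{ij}\in(0,1)$, $i<j$, by placing an edge when $u_{ij}\le\pi_{ij}$. Let $h_{ij}$ equal $p$ if $y^*_{ij}=1$ and $q$ otherwise. Define the symmetric noise matrix $E$ by
\[
e_{ij}:=\mathbf 1\{u_{ij}\le h_{ij}\}-h_{ij}\quad(i<j),
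\qquad e_{ii}:=0.
\]
Its entries above the diagonal are independent and centered, with $|e_{ij}|\le1$ and variance $h_{ij}(1-h_{ij})\le\sigma^2$.

Let $D$ be the diagonal $0/1$ matrix that marks the unaffiliated nodes. The signal $B:=A-D-E$ satisfies
\begin{equation}\label{eq:signal}
b_{ij}\ge p\ \text{ if }y^*_{ij}=1,\qquad
b_{ij}\le q\ \text{ if }y^*_{ij}=0.
\end{equation}
Off the diagonal this follows by comparing $\pi_{ij}$ with $h_{ij}$, and on it we have $b_{ii}=y^*_{ii}$. The adversary's changes to $A$ preserve~\eqref{eq:signal}.

\subsection{Step 2: Bounding the Noise}

Let $P$ be the orthogonal projection onto the span of the indicator vectors of the clusters. Its $(i,j)$ entry is $1/|C|$ if $i$ and $j$ lie in a common cluster $C$, and $0$ otherwise. The following bounds are proved in Section~\ref{sec:moments}.

\begin{prop}\label{prop:moments}
We have
\begin{enumerate}
\item[(a)] $\EE\big[((PE)_{ij})^m\big]\le(m\sigma/\sqrt K)^m$ for all $i,j$;
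\item[(b)] $\EE\big[\tr(E^m)\big]\le n(6\sigma\sqrt n)^m$.
\end{enumerate}
\end{prop}

As $m$ is even, $\|E\|^m\le\tr(E^m)$. By Markov's inequality and a union bound,
\begin{equation}\label{eq:event}
\|PE\|_\infty\le\frac{3m\sigma}{\sqrt K}
\qquad\text{and}\qquad
\|E\|\le18\,\sigma\sqrt n,
\end{equation}
except with probability at most $(n^2+n)3^{-m}\le2n^{-8}$.

\subsection{Step 3: Optimality}

Assume~\eqref{eq:event}. Put $Q:=I-P$ and
\[
Z:=\lambda P+Q(E+D)Q,\qquad M:=A-tJ-Z.
\]
The two terms of $Z$ act on orthogonal subspaces, and $\|E+D\|\le18\sigma\sqrt n+1\le\lambda$ by~\eqref{eq:m} and~\eqref{eq:lambda}. So $\|Z\|\le\lambda$, and $\langle Z,Y\rangle\le\lambda\|Y\|_*$ for every $Y$. Equality holds at $Y^*$, because $Y^*$ is positive semidefinite and $PY^*=Y^*$. Consequently
\begin{equation}\label{eq:linear}
f(Y)-f(Y^*)\le\langle M,Y-Y^*\rangle.
\end{equation}
Since $QDQ=D$, we can write
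\[
M=(B-tJ)+(PE+EP-PEP-\lambda P).
\]
Here $EP=(PE)^\top$, and each entry of $PEP$ is zero or an average of entries of $EP$. By~\eqref{eq:cond}--\eqref{eq:lambda} and~\eqref{eq:event}, the entries of the second bracket are therefore bounded in absolute value by
\[
\frac{9m\sigma}{\sqrt K}+\frac{48\sigma\sqrt n}{K}
\le\frac{9+48}{250}(p-q)<\frac{p-q}{4}.
\]
By~\eqref{eq:t} and~\eqref{eq:signal}, the entries of the first bracket are at least $(p-q)/4$ where $y^*_{ij}=1$, and at most $-(p-q)/4$ where $y^*_{ij}=0$. So $M$ is positive where $y^*_{ij}=1$ and negative elsewhere. The right side of~\eqref{eq:linear} is then negative for every $Y\in[0,1]^{n\times n}$ other than $Y^*$, which proves the theorem.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:moments}}\label{sec:moments}

Consider a product of off-diagonal entries of $E$. If some unordered pair $\{i,j\}$ occurs in it exactly once, its expectation is zero. Otherwise, if at least $k$ distinct pairs occur, its expectation is at most $\sigma^{2k}$, because $\EE|e_{ij}|^s\le\sigma^2\le1$ for $s\ge2$.

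\smallskip
\textbf{(a) Cluster averages.}
If $i$ is unaffiliated, then $(PE)_{ij}=0$. If $i$ lies in the cluster $C$, then $(PE)_{ij}=|C|^{-1}\sum_{l\in C}e_{lj}$. Expand the $m$-th power of the sum, and group the terms according to which of the $m$ indices $l$ coincide. There are at most $m^m$ groups. A group with $k$ distinct indices contributes nothing unless $k\le m/2$. In that case it contributes at most $(|C|\sigma^2)^k\le(|C|\sigma^2)^{m/2}$, since $|C|\sigma^2\ge1$ by~\eqref{eq:m}. Dividing by $|C|^m$ and using $|C|\ge K$ gives~(a).

\smallskip
\textbf{(b) The trace.}
We have
\[
\tr(E^m)=\sum e_{v_0v_1}e_{v_1v_2}\cdots e_{v_{m-1}v_m},
\]
summed over the closed walks $v_0,\dots,v_m=v_0$ in the complete graph on the $n$ nodes. Only walks that cross each of their edges at least twice contribute to the expectation.

In such a walk, call a step \emph{opening} if it reaches a node not visited before. The edges of the opening steps form a tree $T$ on the visited nodes. Root it at $v_0$, and order the children of each node by time of first visit. Call a step \emph{closing} if it is the second crossing, in either direction, of an edge of $T$. Call all other steps \emph{free}. If $T$ has $k$ edges, there are $k$ opening, $k$ closing and $m-2k$ free steps.

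We claim that \emph{the walk is determined by the sequence of step types, the ordered labeled tree $T$, and the start and end nodes of each free step.} Indeed, it can be retraced from the root:
\begin{itemize}
\item A free step goes to its recorded end node.
\item An opening step goes to the first unvisited child of the current node.
\item A closing step moves along the path in $T$ toward $z$, where $z$ is the start node of the next free step, or the root if no free step remains.
\end{itemize}
To justify the last rule, note that from the closing step until that next free step (or the end), the walk moves only along edges of $T$. It does not recross the edge just closed, since a third crossing would be free. As $T$ is a tree, $z$ must lie on the far side of that edge.

Now fix one of the at most $3^m$ sequences of types; this fixes $k$. An ordered rooted tree with $k$ edges is determined by the $2k$ up and down moves of its depth-first traversal, so there are at most $4^kn^{k+1}$ choices for $T$ with its labels. Since $T$ has at most $m$ nodes, there are at most $m^2$ choices for each free step. The walks with this sequence of types thus contribute at most
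\begin{align*}
4^kn^{k+1}(m^2)^{m-2k}\sigma^{2k}
&=n(2\sigma\sqrt n)^{2k}(m^2)^{m-2k}\\
&\le n(2\sigma\sqrt n)^m,
\end{align*}
by~\eqref{eq:m}. Summing over the sequences gives~(b).\hfill$\square$

\section{Conclusion}

The recovery theorem of Chen, Sanghavi and Xu follows from two moment bounds and a check of signs. The term $\log^2n$ in their condition is what permits so crude a count, since it pays the price $m^2$ of naming both ends of every free step. They remark that a stronger spectral bound lowers this term to $\sqrt{\log n}$. That refinement is not part of their theorem and is not proved here; it would be interesting to reach it by an equally short count.

\end{document}
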